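# Reinforcement Learning in Low-Rank MDPs with Split Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition matrix of a low-rank MDP is a sum of a few rank-one terms, each with a left and a right factor. Learning is sample-efficient when all left factors are given (linear MDPs) and, with a policy class, when all right factors are given (density features). We study a learner who is given one factor of each term: the left one for some terms and the right one for the others. Neither value functions nor occupancies then need to be linear in the known features. We show that online learning still takes polynomially many episodes, while offline evaluation does not. With $K$ actions, horizon $H$, accuracy $\varepsilon$ and constant coverage, its worst-case cost is $K^{\Theta(\log(H/\varepsilon))}$ trajectories, up to a factor nearly linear in the rank. The lower bound holds at rank three. The optimal exponent of $1/\varepsilon$ is $(1+o(1))\log_2K$, whereas exponent $2$ is attainable with either kind of feature alone. Our main tool is a contraction lemma with a sharp rate: if a function of the state is uncorrelated with simple tests of the recent history, then its dependence on the earlier history decays geometrically.

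## 1 Introduction

There are two ways to use partial knowledge of a low-rank MDP. The left factor of the transition matrix spans all Bellman backups, so knowing it lets one fit value functions backward in time (Jin et al., 2020). The right factor spans all state occupancies. Huang, Chen and Jiang (2023) call it the *density feature* and show that knowing it lets one fit occupancies forward in time. Both routes work online, and both work offline under coverage.

Each route needs the same side of *every* rank-one term. Suppose that a system follows a model with known density features, except that it is sometimes interrupted and restarted from an unmodeled distribution. The restart is a rank-one linear MDP whose left feature is the constant function. Each mechanism is easy to learn alone, but neither theory covers their mixture. We therefore ask:

<center><em>Does sample-efficient RL remain possible if we know one factor of each rank-one term, but not always the same one?</em></center>

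The answer is yes online and no offline. Our contributions are as follows.

1. **Offline upper bound.** Section 3 evaluates any covered policy from trajectory segments of logarithmic length, with quasi-polynomial sample complexity. It needs no class realizing value functions, importance weights or transitions. It also gives policy optimization under single-policy coverage. The cost becomes polynomial if each level uses only one kind of feature, even when the kind changes between levels.

2. **Offline lower bound.** Section 4 shows that logarithmic segment length and quasi-polynomial cost are both necessary, already in the restart example. The two bounds determine the exponent of $1/\varepsilon$ up to a factor $1+o(1)$. Transition tuples, which suffice for either kind of feature alone, do not suffice here for any bound independent of the number of states.

3. **Online.** Section 5 evaluates all policies in a class with polynomially many episodes, at rate $1/\varepsilon^2$, without reachability or conditioning assumptions.

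4. **Representation learning.** Both upper bounds extend to features chosen from an exponentially large class (Section 6).

Appendix A discusses related work and the ideas we borrow.

## 2 Preliminaries

**Markov decision processes.** An MDP has state space $\mathcal X$, action space $\mathcal A$ of size $K$, initial distribution $d_0$, and transitions $P_h$ for $h\in[H]=\{0,\dots,H-1\}$. We take $\mathcal X$ finite, but no bound depends on its size. Policies are Markov, and $d_h^\pi$ is the distribution of $x_h$ under $\pi$. A reward $R$ consists of known functions $R_h:\mathcal X\times\mathcal A\to[0,1]$. Its expected return is $v_R^\pi$ and its value functions are $V_h^\pi\in[0,H]$.

**Assumption 1 (Split features).** For every $h\in[H]$,
$$
P_h(x'\mid x,a)=\langle\phi_h(x,a),u_h(x')\rangle+\langle\psi_h(x,a),\mu_h(x')\rangle ,
$$
where the two dimensions sum to at most $\mathsf d$. The learner knows $\phi_h$ and $\mu_h$, and has no information about $u_h$ and $\psi_h$.

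We impose no sign or norm conditions on the factors. A level is *pure* if one of the two terms is absent. Keeping only the first term at every level gives linear MDP dynamics. Keeping only the second gives the model of Huang et al. (2023).

**Notation.** For a signed measure $p$ and a function $f$, let $p(f)=\sum_zp(z)f(z)$, and let $fp$ be their pointwise product. For $p\ge0$, write $|p|$ for its mass and $\bar p=p/|p|$. We write $pP_h$ for the next-state measure of a state-action measure $p$, and $P_hV$ for the backup of a function $V$. The notation $\widetilde O$ hides factors logarithmic in its argument.

Our algorithms use the half-spaces
$$
\mathcal G_h=\big\{\{(x,a):\langle\theta,\phi_h(x,a)\rangle>c\}\big\}_{\theta,c},\qquad
\mathcal S_h=\big\{\{x':\langle\theta,\mu_h(x')\rangle>c\}\big\}_{\theta,c}.
$$
Both families contain the whole space and have VC dimension at most $\mathsf d+1$. Since the spaces are finite, both are closed under complements. We write $\operatorname{conv}\mathcal G_h$ and $\operatorname{conv}\mathcal S_h$ for the convex hulls of their indicators.

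**Learning setups.** We are given a finite policy class $\Pi$, a finite reward class $\mathcal R$, and $\varepsilon,\delta\in(0,1)$. The goal is to estimate the returns $v_R^\pi$ to accuracy $\varepsilon$ with probability $1-\delta$. Put $L=\log(|\Pi||\mathcal R|/\delta)$. Two features of this goal need comment.

1. A policy class and a dependence on $K$ are needed even with density features alone (Huang et al., 2023, Appendix B).
2. We cannot ask for occupancies in $\ell_1$, because $u_h$ can be an arbitrary distribution on $\mathcal X$.

## 3 Off-policy evaluation

**Assumption 2 (Offline data).** We observe $n$ independent trajectories of a known policy $\pi^D$, with occupancies $d_h^D$. Every $\pi\in\Pi$ satisfies $\pi_h\le C_a\pi_h^D$ for all $h$.

For the uniform policy we may take $C_a=K$. State coverage will appear in the error bound.

### 3.1 Value proxies

Under Assumption 1, a backup $P_hV$ can be an arbitrarily complicated function of $(x,a)$. However, it is always the conditional expectation of a simple function of $(x,a,x')$. Let
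$$
\mathcal Y_h=\big\{\ell(x,a)+f(x'):\ \ell\text{ is linear in }\phi_h,\ \|\ell\|_\infty\le H,\ f/H\in\operatorname{conv}\mathcal S_h\big\}.
$$

**Lemma 1.** For every $V:\mathcal X\to[0,H]$, there is $\ell+f\in\mathcal Y_h$ with $P_hV=\ell+P_hf$.

The proof chooses $f$ to have the same $\mu_h$-moments as $V$, so that only the first term of $P_h$ acts on $V-f$ (Appendix B.1).

A *proxy* is a sequence $y=(y_{-1},y_0,\dots,y_{H-1})$ with $y_{-1}\in[0,H]$, $y_h\in\mathcal Y_h$ and $y_{H-1}=0$. The scalar $y_{-1}$ is its prediction of the return. Its residuals are
$$
Z_h^y=R_h(x_h,a_h)+y_h(x_h,a_h,x_{h+1})-y_{h-1}(x_{h-1},a_{h-1},x_h).
$$
They satisfy $|Z_h^y|\le4H$, and they telescope:
$$
v_R^\pi-y_{-1}=\sum_{h\in[H]}\mathbb E_\pi[Z_h^y]. \tag{1}
$$

Applying Lemma 1 to each $V_{h+1}^\pi$ and setting $y_{-1}=v_R^\pi$ gives a *true proxy* for $(\pi,R)$. Whenever $a_h\sim\pi_h$, it satisfies
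$$
\mathbb E[Z_h^y\mid x_0,a_0,\dots,x_{h-1},a_{h-1}]=0. \tag{2}
$$

### 3.2 Replacing importance weights with short histories

To use (1), we must control each residual under $\pi$. The usual way is to reweight the data by $d_h^\pi/d_h^D$. With density features this is a ratio of two linear functions. Here both densities contain the unknown $u_{h-1}$, and the ratio need not belong to any small known class. We instead test the residual against the last few steps of the history.

**Definition 1 (Tests).** Fix an integer $s\ge1$. A *test on levels $t,\dots,t+k$* is an event
$$
\bigcap_{j=t}^{t+k-1}\big\{(x_j,a_j)\in G_{j,1}\cap\dots\cap G_{j,s},\ \ x_{j+1}\in S_j\big\},
\qquad G_{j,i}\in\mathcal G_j,\ S_j\in\mathcal S_j.
$$

For $\eta\in(0,1)$, define
$$
\rho=\max\big\{(1+\eta)/2,\ (1-\eta^2)^{s/2}\big\}<1. \tag{3}
$$
The choice $s=1$, $\eta=3/5$ gives $\rho=4/5$. Larger $s$ brings $\rho$ arbitrarily close to $1/2$.

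**Lemma 2 (Contraction).** Start from $x_t\sim\nu$ and follow a policy $\pi$ for $k\ge1$ steps. For $V:\mathcal X\to[-1,1]$, put
$$
V_t(x)=\mathbb E[V(x_{t+k})\mid x_t=x],\qquad
\Delta=\max_T\big|\mathbb E[\mathbf 1_TV(x_{t+k})]\big|,
$$
where $T$ ranges over tests on levels $t,\dots,t+k$. Under Assumption 1, every decomposition $\nu=p+q$ into nonnegative measures satisfies
$$
|p(V_t)|\le\rho^k\sqrt{|p||q|}+2^{sk+1}\Delta .
$$
If level $t$ is pure, then $|p(V_t)|\le\Delta$.

Both $p$ and $V$ are arbitrary. In our application, $p$ is the unidentified part of the data that looks like $\pi$, and $V$ is an expected residual.

The idea is clearest when $\phi\equiv1$. The data let us measure expectations under $m=p+q$, and we want them under $p$. Subtract from $p$ the multiple of $m$ that has the same mass. The difference has mass zero, so the next transition cancels the unknown $u_t$ and leaves a linear function of $\mu_t$. A half-space separates its positive and negative parts.

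Each part is again dominated by a measure that tests can access, so we have two smaller problems of the original form. If the next-state laws of $\bar p$ and $\bar q$ overlap in mass $\omega$, the sum of the potentials $\sqrt{|p||q|}$ shrinks by a factor of at most $\sqrt{\omega(1-\omega)}\le1/2$. Large overlap leaves little to correct, and small overlap lets the half-space separate $p$ from $q$. General left features require an additional balancing step. Appendix B.2 gives the proof.

### 3.3 Algorithm and analyses

> **Algorithm 1: Offline evaluation with history tests.** Parameters: $k,s,\alpha,n_0$.
>
> 1. For each $\pi\in\Pi$ and $h\in[H]$, put $t=\max\{0,h-1-k\}$. Accept each trajectory independently with probability $\prod_{j=t}^h\frac{\pi_j(a_j\mid x_j)}{C_a\pi_j^D(a_j\mid x_j)}$. Let $\widehat{\mathbb E}_h^\pi$ average over the first $n_0$ accepted segments $(x_t,a_t,\dots,x_{h+1})$.
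> 2. Call $y$ *feasible* for $(\pi,R)$ if $|\widehat{\mathbb E}_h^\pi[\mathbf 1_TZ_h^y]|\le\alpha$ for every $h$ and every test $T$ on levels $t,\dots,h-1$. For $h\le1$, use only the sure event.
> 3. Output the smallest and largest feasible predictions $y_{-1}$, denoted $\underline v_R^\pi$ and $\overline v_R^\pi$.

**Theorem 1 (Offline evaluation).** Suppose Assumptions 1 and 2 hold. Fix $C_x\ge1$ and $s,\eta,\rho$ as in (3), and set
$$
k=\left\lceil\frac{\log(8H^2\sqrt{C_x}/\varepsilon)}{\log(1/\rho)}\right\rceil,\qquad
\alpha=\frac{\varepsilon}{2^{sk+3}HC_x}.
$$
With a suitable $n_0$ and
$$
n=\widetilde O\!\left(C_a^{k+2}\,4^{sk}\,\frac{C_x^2H^4(\mathsf dsk+L)}{\varepsilon^2}\right)
$$
trajectories, the following holds with probability at least $1-\delta$. For every $\pi\in\Pi$ and $R\in\mathcal R$, the interval $[\underline v_R^\pi,\overline v_R^\pi]$ contains $v_R^\pi$, and both endpoints are within
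$$
\varepsilon+4H\sum_{h\in[H]}\big\|(d_h^\pi-C_xd_h^D)_+\big\|_1
$$
of it. If every level is pure, the same conclusion holds with $k=s=1$.

The proof is in Appendix B.3. For $s=1$ and $\eta=3/5$, the sample size is
$$
(4C_a)^{O(\log(2C_xH/\varepsilon))}\cdot\widetilde O(\mathsf d+L).
$$
The algorithm reads only segments of at most $k+2$ transitions.

**Offline policy optimization.** Let $\widehat\pi$ maximize $\underline v_R^\pi$. Then $v_R^{\widehat\pi}\ge\underline v_R^{\widehat\pi}\ge\underline v_R^\pi$ for every $\pi\in\Pi$. Hence $\widehat\pi$ is within $\varepsilon$ of the best policy in $\Pi$ that satisfies $d_h^\pi\le C_xd_h^D$ at all levels.

**Computation.** All our guarantees are statistical. The algorithms enumerate policies and optimize over half-spaces, and we do not claim that they are computationally efficient.

## 4 Hardness of off-policy evaluation

Theorem 1 pays for importance sampling over a window of logarithmic length. No estimator can avoid this, even when the data cover every policy.

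**Theorem 2 (Offline lower bound).** Let $K\ge2$, $H>k\ge2$, $M=\lfloor(H-1)/k\rfloor$ and $\varepsilon\le M2^{-k-2}$. For every $n$, there are a reward, a deterministic target policy, and a family of MDPs satisfying Assumption 1 with common known features and $\mathsf d=3$, such that the following hold for the uniform policy $\pi^D$.

1. Every policy $\pi'$ satisfies $d_h^{\pi'}\le2d_h^D$ at every level of every MDP in the family.
2. If $n<K^k/(6M)$, no estimator using $n$ trajectories is $\varepsilon$-accurate with probability $2/3$ throughout the family.
3. Whatever $n$ is, no estimator using $n$ independent segments of fewer than $k$ transitions achieves this guarantee.

The family is the restart example from the introduction. Each state displays a sign. With probability $1/2$, the target action passes a sign to the next state through known density features. Otherwise the process restarts in a hidden set of states that pass on the *opposite* of the sign they display.

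After one off-target action, these two kinds of states cancel exactly, and the displayed signs become independent coin flips. Under the target policy, a bias of about $2^{-k}$ survives $k$ steps. This also shows that the rate $1/2$ in Lemma 2 cannot be improved. Appendix C gives the proof.

Let $\Lambda=\log_2(H/\varepsilon)$. If $\Lambda$ is large and $H>\Lambda$, we can take $k=\lfloor\Lambda-\log_2\Lambda-3\rfloor$, since $M\ge H/(2k)$. For $K\ge4$, Theorems 1 and 2 then give sample complexity $K^{\Theta(\log(H/\varepsilon))}$ at constant rank and coverage. In the accuracy parameter, the leading constants agree as well.

**Corollary 1 (Accuracy exponent).** Consider evaluating one policy with $d_h^\pi\le C_xd_h^D$, with success probability $2/3$, from trajectories of the uniform policy. Let $\beta^*(K)$ be the infimum of all $\beta$ for which $c\,(C_xH\mathsf d)^c\varepsilon^{-\beta}$ trajectories always suffice, for some $c=c(K,\beta)$. Then
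$$
\log_2K\le\beta^*(K)\le(1+o(1))\log_2K\qquad(K\to\infty).
$$

*Proof.* For the lower bound, take $H=k+1$ and $\varepsilon=2^{-k-2}$ in Theorem 2. It requires $(4\varepsilon)^{-\log_2K}/6$ trajectories, while $C_xH\mathsf d=O(\log(1/\varepsilon))$.

For the upper bound, let $K$ be large and take $s=\lceil\sqrt{\log_2K}\rceil$ and $\eta=\sqrt{2/s}$. Then $\rho=(1+\eta)/2$, and Theorem 1 gives
$$
\beta^*(K)\le2+\frac{\log_2K+2s}{1-\log_2(1+\eta)}. \qquad\blacksquare
$$

## 5 Online exploration

An online learner can measure the residuals in (1) by running $\pi$. The proxies of Lemma 1 can therefore be used in the elimination scheme of Jiang et al. (2017).

> **Algorithm 2: Online proxy elimination.** Parameters: $\alpha,n_0$. Initially every proxy is feasible for every $(\pi,R)$. Repeat:
>
> 1. If, for each $(\pi,R)$, the feasible predictions differ by at most $\varepsilon$, output one for each pair and stop.
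> 2. Otherwise choose $(\pi,R)$ and two feasible proxies whose predictions differ by more than $\varepsilon$. Run $\pi$ for $n_0$ episodes. Among these two proxies and all levels, choose $(y,h)$ with the largest absolute empirical mean of $Z_h^y$.
> 3. Collect $2Kn_0$ episodes that follow $\pi$ up to $x_h$ and then take a uniform action. For each $\pi'\in\Pi$, accept each episode with probability $\pi'_h(a_h\mid x_h)$ and keep the first $n_0$.
> 4. For each $(\pi',R')$, discard the proxies whose level-$h$ residual has absolute mean above $\alpha$ on the sample kept for $\pi'$.

**Theorem 3 (Online evaluation).** Under Assumption 1 and with suitable parameters, with probability at least $1-\delta$, Algorithm 2 estimates $v_R^\pi$ to accuracy $\varepsilon$ for all $\pi\in\Pi$ and $R\in\mathcal R$ using
$$
\widetilde O\!\left(\frac{\mathsf d^2KH^5(\mathsf d+L)}{\varepsilon^2}\right)
$$
episodes. Maximizing the estimates gives a $2\varepsilon$-optimal policy in $\Pi$ for each reward.

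The proof is in Appendix D. With density features alone, Huang et al. (2023) obtain $\widetilde O(\mathsf d^5K^2H^7\log(|\Pi|/\delta)/\varepsilon^2)$ for policy optimization. Their guarantee covers all rewards at once and uses fewer deployments. For a given reward, Theorem 3 needs fewer episodes and applies to a larger class of MDPs.

## 6 Representation learning

Suppose that the learner knows only a finite set $\Upsilon$ of feature pairs, each of total dimension at most $\mathsf d$, containing every $(\phi_h,\mu_h)$. Replace $\mathcal G_h$, $\mathcal S_h$ and $\mathcal Y_h$ by their unions over $\Upsilon$.

**Proposition 1.** Theorem 1 holds with $\mathsf d$ replaced by $\mathsf d+\log|\Upsilon|$. Theorem 3 holds with $K$ replaced by $K^2$ and $L$ by $L+\log|\Upsilon|$, if step 3 of Algorithm 2 randomizes both $a_{h-1}$ and $a_h$.

Appendix E gives the changes to the proofs.

## 7 Conclusion

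One known factor per rank-one term is enough for polynomial online learning. Offline, left and right features can alternate across levels at polynomial cost, but combining them within a level has quasi-polynomial cost. Our bounds leave a factor of two in the coefficient of $\log H$ in the exponent, and we have not shown that $\log C_x$ must appear there. Computational efficiency also remains open.

## Appendix A. Related works

The closest work is Huang et al. (2023), whose model is the case of Assumption 1 with no left features. Other results for low-rank MDPs use the whole left factor or a class containing it (Jin et al., 2020; Mhammedi et al., 2023), or classes for both factors (Agarwal et al., 2020; Huang and Cheng, 2026). With a policy class and no features, the cost can be exponential in the rank (Dann et al., 2021). We know of no earlier treatment of split features.

A second line of work assumes realizable density ratios, with a value class (Amortila et al., 2024) or without one (van der Laan and Kallus, 2026). Split features supply neither class. In the family of Theorem 2, both values and ratios depend on arbitrary hidden subsets of the states. Hiding a subset in a large state space is a known device for offline lower bounds (Foster et al., 2022; Jia et al., 2024). Our construction uses it while keeping one factor of every term known.

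Our upper bounds draw on work on partial observability. Proxies are a form of the value link functions and future-dependent value functions of Uehara et al. (2022, 2023). The latter paper also tests residuals against histories, and Zhang and Jiang (2024) analyze that method under coverage of belief states. We construct bounded proxies without a conditioning assumption, and we need only coverage of states. Reporting the extreme feasible predictions follows Jiang and Huang (2020).

The nearest precedent for Lemma 2 is the filter stability theorem of Golowich et al. (2023), which gives logarithmic memory and quasi-polynomial algorithms for observable POMDPs. It does not apply directly here: states with identical features can behave in opposite ways, and the numbers of states and feature values are unbounded. Our proof uses signed corrections in place of Bayesian updates. Its square-root potential and splitting step come from decision-tree boosting (Kearns and Mansour, 1999). The subtraction step, which gives the rate $1/2$, is new as far as we know.

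Given Lemma 1, the online analysis follows established elimination and elliptical potential arguments (Jiang et al., 2017; Du et al., 2021; Chen et al., 2022; Uehara et al., 2022).

## Appendix B. Off-policy evaluation proofs (Section 3)

### B.1 Proof of Lemma 1

**Lemma 3.** Let $\xi$ be a vector-valued function on a finite set, let $m\ge0$ be a measure, and let $w$ take values in $[0,1]$. Some convex combination $g$ of the functions $\mathbf 1\{\langle\theta,\xi\rangle>0\}$ satisfies $m(g\xi)=m(w\xi)$.

*Proof.* Otherwise some $\theta$ strictly separates $m(w\xi)$ from the polytope of attainable moments. Then $m(w\langle\theta,\xi\rangle)>m(g\langle\theta,\xi\rangle)$ for all such $g$. This fails for $g=\mathbf 1\{\langle\theta,\xi\rangle>0\}$. $\blacksquare$

Apply Lemma 3 to $\xi=\mu_h$, counting measure and $w=V/H$, and set $f=Hg$. Since $\sum_{x'}\mu_h(x')(V-f)(x')=0$,
$$
\ell:=P_h(V-f)=\Big\langle\phi_h,\sum_{x'}u_h(x')(V-f)(x')\Big\rangle .
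$$
This is linear in $\phi_h$, and $\|\ell\|_\infty\le\|V-f\|_\infty\le H$. $\blacksquare$

### B.2 Proof of Lemma 2

We first show that if no half-space separates $\bar p$ from $\bar q$ well, a nearly constant weight matches the left-feature moments of $p$ exactly.

**Lemma 4 (Balancing).** Let $p,q$ be nonzero nonnegative measures on $\mathcal X\times\mathcal A$. Put
$$
m=p+q,\qquad r=|p|/|m|,\qquad\kappa=|p||q|/|m|.
$$
Suppose that $|\bar p(G)-\bar q(G)|\le\eta$ for all $G\in\mathcal G_j$. Then there is $g\in\operatorname{conv}\mathcal G_j$ such that $(p-gm)(\ell)=0$ for every affine function $\ell$ of $\phi_j$, and $\|(g-r)m\|_1\le2\kappa\eta$.

*Proof.* We use the relations
$$
p-rm=\kappa(\bar p-\bar q),\qquad-rm\le p-rm\le(1-r)m. \tag{4}
$$
For a distribution over pairs $(G,G')\in\mathcal G_j^2$, define
$$
g=r+\mathbb E[(1-r)\mathbf 1_G-r\mathbf 1_{G'}]=\mathbb E[(1-r)\mathbf 1_G+r(1-\mathbf 1_{G'})]\in\operatorname{conv}\mathcal G_j.
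$$
The cost $\mathbb E[(1-r)m(G)+rm(G')]$ is at least $\|(g-r)m\|_1$. Minimize this cost subject to the moment conditions, with value $+\infty$ if they are infeasible. By linear programming duality, the value is
$$
\sup_{\ell\text{ affine}}\ \min_{G,G'}\Big\{(p-rm)(\ell)+(1-r)\,m\big((1-\ell)\mathbf 1_G\big)+r\,m\big((1+\ell)\mathbf 1_{G'}\big)\Big\}.
$$

Choose $G=\{\ell>1\}$ and $G'=\{\ell<-1\}$. Write $\ell=\ell_0+(\ell-1)_+-(-\ell-1)_+$, where $\ell_0$ is $\ell$ clipped to $[-1,1]$. By (4), the expression in braces is at most
$$
(p-rm)(\ell_0)=\kappa\int_{-1}^1(\bar p-\bar q)(\{\ell>c\})\,dc\le2\kappa\eta .
$$
So the program is feasible and has value at most $2\kappa\eta$. $\blacksquare$

We now prove Lemma 2. Let $V_j(x)=\mathbb E[V(x_{t+k})\mid x_j=x]$ and $Q_j=P_jV_{j+1}$.

**Available measures.** Call a state measure *available at level $j$* if it has the form $x\mapsto\mathbb E[w\mathbf 1\{x_j=x\}]$, where $w$ is a convex combination of test indicators whose factors with index $j$ or later are trivial.

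Define an *$i$-available* state-action measure at level $j$ in the same way, also allowing the first $i$ half-spaces $G_{j,1},\dots,G_{j,i}$. By the Markov property, these two kinds of measures satisfy
$$
|m(V_j)|\le\Delta\qquad\text{and}\qquad|m(Q_j)|\le\Delta, \tag{5}
$$
respectively. Let $m$ be $i$-available. If $i<s$ and $g\in\operatorname{conv}\mathcal G_j$, then $gm$ and $(1-g)m$ are $(i+1)$-available. For $S\in\mathcal S_j$, the measure $\mathbf 1_S(mP_j)$ is available at level $j+1$.

**The recursion.** We build a tree of pairs $(p,q)$ of nonnegative measures whose sum $m$ is available, starting from the given pair. A pair has *value* $p(V_j)$ or $p(Q_j)$, as appropriate, and *potential* $\Phi=\sqrt{|p||q|}$.

A pair is a leaf if $\Phi=0$ or if it is at level $t+k$. At a leaf, (5) and $\|V\|_\infty\le1$ bound the absolute value by
$$
\min\{|p|,\ |q|+\Delta\}\le\Phi+\Delta. \tag{6}
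$$

At any other state pair, attach the action distribution $\pi_j$ to both measures. This preserves value and potential, and makes the sum $0$-available. A non-leaf pair with an $i$-available sum is then treated in one of three ways.

*Case 1: $i=s$.* Replace it by $(pP_j,qP_j)$ at level $j+1$. Value and potential are unchanged.

*Case 2 (splitting): $i<s$, and $|\bar p(G)-\bar q(G)|>\eta$ for some $G\in\mathcal G_j$.* The children are the restrictions of the pair to $G$ and to $G^c$. Their sums are $(i+1)$-available, and their values add up to the parent's. Put $A=\bar p(G)$ and $B=\bar q(G)$. By Cauchy–Schwarz, their potentials sum to
$$
\Phi\cdot\big(\sqrt{AB}+\sqrt{(1-B)(1-A)}\big)\le\Phi\sqrt{1-(A-B)^2}\le\Phi\sqrt{1-\eta^2}.
$$

*Case 3 (subtraction): $i<s$, and there is no such $G$.* Take $g$ from Lemma 4 and put $e=p-gm$. Since $e(\phi_j)=0$, Assumption 1 gives
$$
eP_j=\langle e(\psi_j),\mu_j\rangle .
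$$
Hence $S=\{eP_j>0\}$ belongs to $\mathcal S_j$. Define two children at level $j+1$:
$$
(p_1,q_1)=\big(\mathbf 1_S\,eP_j,\ \mathbf 1_S\,qP_j\big),\qquad
(p_2,q_2)=\big(-\mathbf 1_{S^c}\,eP_j,\ \mathbf 1_{S^c}\,pP_j\big).
$$
All four measures are nonnegative. The sums
$$
p_1+q_1=\mathbf 1_S\big(((1-g)m)P_j\big),\qquad p_2+q_2=\mathbf 1_{S^c}\big((gm)P_j\big)
$$
are available. Since $pP_j=(gm)P_j+p_1-p_2$, (5) gives
$$
|p(Q_j)|\le\Delta+|p_1(V_{j+1})|+|p_2(V_{j+1})|. \tag{7}
$$

To bound the potentials, let $\omega=(\bar qP_j)(S)+(\bar pP_j)(S^c)$. By (4),
$$
e=\kappa(\bar p-\bar q)-(g-r)m.
$$
Both $e$ and $(g-r)m$ have total mass zero. The negative part of $(g-r)m$ therefore has mass at most $\kappa\eta$, and
$$
|p_1|=|p_2|=(eP_j)(S)\le\kappa(1-\omega+\eta).
$$
By Cauchy–Schwarz,
$$
\sqrt{|q_1|}+\sqrt{|q_2|}=\sqrt{|q|\,(\bar qP_j)(S)}+\sqrt{|p|\,(\bar pP_j)(S^c)}\le\sqrt{|m|\,\omega}.
$$
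Since $\kappa|m|=\Phi^2$, the children's potentials sum to at most
$$
\Phi\sqrt{\omega(1+\eta-\omega)}\le\Phi\,(1+\eta)/2.
$$

**Summing over the tree.** Take a pair at level $j$ with an $i$-available sum. By downward induction on $i$, the state pairs that it produces at level $j+1$ have total potential at most
$$
\Phi\cdot\max\{(1+\eta)/2,\ (1-\eta^2)^{(s-i)/2}\}.
$$
So each level multiplies the total potential by at most $\rho$. The leaves have total potential at most $\rho^k$ times that of the root.

Every path branches at most $s$ times per level. The tree thus has at most $2^{sk}$ leaves and fewer than $2^{sk}$ branching nodes. Each contributes at most one $\Delta$, by (6) and (7). This proves the first claim.

**Pure levels.** Attach $\pi_t$ to $p$ and $q$, and let $m=p+q$. If level $t$ has only left features, Lemma 3 with $w=p/m$ gives $g\in\operatorname{conv}\mathcal G_t$ with $pP_t=(gm)P_t$. If it has only right features, then $pP_t$ and $mP_t$ are both linear in $\mu_t$, and $pP_t=f\cdot(mP_t)$ for
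$$
f=\int_0^1\mathbf 1\{pP_t-c\,mP_t>0\}\,dc\in\operatorname{conv}\mathcal S_t.
$$
In both cases $pP_t$ is available, and (5) proves the second claim. $\blacksquare$

### B.3 Proof of Theorem 1

We use the inequality of Vapnik and Chervonenkis (1971). For a class of events with growth function $\Gamma$ and $n_0\ge2/\zeta^2$ independent samples, some empirical probability deviates by more than $\zeta$ with probability at most $4\Gamma(2n_0)e^{-n_0\zeta^2/8}$.

**Lemma 5 (Uniform convergence).** Fix $R$, $h$, $\alpha\le1$ and a law on segments. There is
$$
n_0=\widetilde O\big(H^2(\mathsf d(sk+1)+\log(1/\delta'))/\alpha^2\big)
$$
such that, with probability at least $1-\delta'$, the empirical means of $\mathbf 1_TZ_h^y$ on $n_0$ independent segments are all within $\alpha$ of their expectations. Here $y$ ranges over all proxies, and $T$ over all tests on a fixed window of at most $k$ transitions.

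*Proof.* A linear function bounded by $H$ can be written as
$$
\ell=\int_0^H(\mathbf 1\{\ell>c\}-\mathbf 1\{-\ell>c\})\,dc.
$$
So $Z_h^y$ is a signed combination of indicators of half-spaces and superlevel sets of $R_h$, with total absolute coefficient at most $7H$.

These sets come from five families, each of VC dimension at most $\mathsf d+1$. By Sauer's lemma, their intersections with tests have growth function
$$
\Gamma(2n_0)\le5(2n_0+1)^{(\mathsf d+1)((s+1)k+1)}.
$$
Apply the inequality with $\zeta=\alpha/(7H)$. $\blacksquare$

In Algorithm 1, a trajectory is accepted with probability $C_a^{-(h-t+1)}\ge C_a^{-(k+2)}$. Accepted segments are independent, start from $d_t^D$, and follow $\pi$. If $n\ge2C_a^{k+2}n_0$, a Chernoff bound shows that fewer than $n_0$ are accepted with probability at most $e^{-n_0/4}$.

Take $\delta'=\delta/(2H|\Pi||\mathcal R|)$ in Lemma 5. By a union bound, with probability at least $1-\delta$ all samples are large enough and all empirical means are $\alpha$-accurate. This gives the stated $n$. We work on this event.

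By (2), true proxies are feasible, so each interval contains $v_R^\pi$. Now let $y$ be any feasible proxy, and fix $h$. Every test satisfies $|\mathbb E[\mathbf 1_TZ_h^y]|\le2\alpha$ under the law of the accepted segments. If $t=0$, this law is on-policy, and the sure event gives $|\mathbb E_\pi Z_h^y|\le2\alpha$.

Otherwise $t+k=h-1$. Apply Lemma 2 with
$$
\nu=d_t^D,\qquad p=\min\{d_t^\pi/C_x,\ d_t^D\},\qquad V(x)=\frac{\mathbb E_\pi[Z_h^y\mid x_{h-1}=x]}{4H}.
$$
The tests depend only on the history up to $x_{h-1}$, so $\Delta\le2\alpha/(4H)$. Moreover, $\sqrt{|p||q|}\le C_x^{-1/2}$ and $d_t^\pi=C_xp+(d_t^\pi-C_xd_t^D)_+$. Since $\mathbb E_\pi Z_h^y=4H\,d_t^\pi(V_t)$,
$$
|\mathbb E_\pi Z_h^y|\le4H\sqrt{C_x}\,\rho^k+2^{sk+2}C_x\alpha+4H\big\|(d_t^\pi-C_xd_t^D)_+\big\|_1 .
$$
The first two terms are each at most $\varepsilon/(2H)$. Each $t\ge1$ arises from at most one $h$. Summing and using (1) proves the bound.

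If every level is pure, the second claim of Lemma 2 removes the first term already for $k=s=1$. $\blacksquare$

## Appendix C. Hardness proof (Section 4)

**Construction.** Let $N$ be large and $\mathcal X=\{1,\dots,N^2\}\times\{-1,+1\}$. A state $x=(i,\sigma)$ has an index and a displayed sign. The initial state is uniform. Let $\mu_+$ and $\mu_-$ be uniform on the states with the corresponding sign.

An MDP in the family is specified by $b\in\{-1,+1\}$ and index sets $F_1,\dots,F_H$ of size $N$. Let $U_h$ be uniform on $F_h\times\{-1,+1\}$. Define the *hidden sign* $z_h(i,\sigma)$ to be $-\sigma$ if $i\in F_h$, and $\sigma$ otherwise. The transitions are
$$
P_h(\cdot\mid x,a)=\tfrac12U_{h+1}+\tfrac14(1+\tau_h(x,a))\,\mu_++\tfrac14(1-\tau_h(x,a))\,\mu_- .
$$
Assumption 1 holds with $\phi_h\equiv1$ and $\mu_h=(\mu_+,\mu_-)$.

To define $\tau_h$, divide the first $Mk$ transitions into $M$ blocks of length $k$, and set
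$$
\tau_h(x,a)=
\begin{cases}
\mathbf 1\{a=1\}-\mathbf 1\{a=2\}&\text{at the first transition of a block},\\
\mathbf 1\{a=1\}\,z_h(x)&\text{at its intermediate transitions},\\
b\,\mathbf 1\{a=1\}\,z_h(x)&\text{at its last transition}.
\end{cases}
$$
Set $\tau_h=0$ after the last block. The reward is $\mathbf 1\{\sigma=+1\}$ at levels $k,2k,\dots,Mk$, and zero elsewhere. The target policy always takes action $1$.

**Returns and coverage.** Under any policy,
$$
\mathbb E[\sigma_{h+1}]=\tfrac12\mathbb E[\tau_h],\qquad
\mathbb E[z_{h+1}]=\tfrac12(1-2/N)\,\mathbb E[\tau_h].
$$
The target return is therefore
$$
\tfrac M2\big(1+b\,2^{-k}(1-2/N)^{k-1}\big),
$$
whatever the sets $F_h$ are. For large $N$, its two values differ by more than $2\varepsilon$. An $\varepsilon$-accurate estimate thus identifies $b$.

Under the uniform policy, $\mathbb E[\tau_h]=0$ at every level. Hence
$$
d_{h+1}^D=\tfrac12U_{h+1}+\tfrac14\mu_++\tfrac14\mu_-,
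$$
and every next-state distribution is at most $2d_{h+1}^D$. This proves claim 1.

Now draw the sets $F_h$ independently and uniformly. For claims 2 and 3, it suffices to show that the resulting data laws for $b=\pm1$ have total variation distance less than $1/3$.

**Removing the indices.** Generate each next state by tossing a fair coin to choose between the $U$ term and the $\mu$ terms. Define an *ideal process* of actions and signs by setting $z=-\sigma$ in the first case and $z=\sigma$ in the second. It does not involve the sets $F_h$. Then attach an index to each state, drawn uniformly from $F_h$ in the first case and from all indices in the second.

This can be coupled to agree with the real process unless an index of the second kind falls in $F_h$. That event has probability at most $nH/N$.

Conditionally on the ideal process, the index vectors at different levels are independent. Each has a law invariant under relabeling of the indices, and has distinct entries except with probability at most $n^2/N$. Given distinctness, it is a uniform tuple of distinct indices.

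Thus, up to total variation $o(1)$ as $N\to\infty$, the data consist of the actions and displayed signs of the ideal process, together with independent noise.

**Cancellation.** In the ideal process, different blocks are independent. Fix a block and condition on its actions.

Suppose that $\tau_h$ has conditional mean zero given the signs displayed so far. Each pair $(\sigma_{h+1},z_{h+1})$ with opposite entries has conditional probability $1/4$, from the $U$ term. Each pair with equal entries also has conditional probability $1/4$, from the $\mu$ terms. So the new displayed sign is uniform, and the new hidden sign is uniform given all displayed signs. The hypothesis then holds at the next transition of the block.

Unless the block's actions are $(1,1,\dots,1)$ or $(2,1,\dots,1)$, some $\tau_h$ in it is zero. Its last displayed sign is then uniform given the earlier ones. The earlier ones do not depend on $b$, so the conditional law of the displayed signs is the same for $b=\pm1$.

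The exceptional action sequences have probability $2K^{-k}$ per block. The two data laws are therefore at distance at most $2nMK^{-k}+o(1)$, which proves claim 2.

Finally, a segment of fewer than $k$ transitions that contains the last transition of a block must start inside that block. Under the uniform policy, its initial pair $(\sigma,z)$ in the ideal process is uniform on $\{-1,+1\}^2$. The cancellation argument applies from its first step. Hence the displayed law of every such short segment is independent of $b$, and the data laws are at distance $o(1)$. This proves claim 3. $\blacksquare$

## Appendix D. Online exploration proof (Section 5)

Choose an integer $J=O(\mathsf d\log(2\mathsf dH/\varepsilon))$ with
$$
2^J>(1+256\,\mathsf dH^4J^2/\varepsilon^2)^{\mathsf d}. \tag{8}
$$
Set $\gamma=\varepsilon/(4H)$ and $\alpha=\gamma/(2\sqrt J)$.

Every sample is fresh given the past, and step 3 accepts each episode with probability $1/K$. Apply Lemma 5 with $k=0$, a Chernoff bound and a union bound. With $n_0=\widetilde O(H^2(\mathsf d+L)/\alpha^2)$, all samples in the first $HJ$ rounds are large enough and all their empirical residual means are $\alpha$-accurate, with probability at least $1-\delta$. We work on this event.

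By (2), true proxies are never discarded. The output is therefore correct if the algorithm stops within these rounds.

In step 2, one of the two predictions is more than $\varepsilon/2$ from $v_R^\pi$. By (1), some residual has absolute mean above $\varepsilon/(2H)$. The selected pair $(y,h)$ thus satisfies
$$
|\mathbb E_\pi Z_h^y|\ge\varepsilon/(2H)-2\alpha\ge\gamma .
$$

Suppose that some level $h$ is selected $J$ times, with triples $(\pi^j,R^j,y^j)$ in chronological order. Let $E_{ij}$ be the mean of the level-$h$ residual of $(R^j,y^j)$ when we follow $\pi^i$ up to $x_h$ and draw $a_h$ from $\pi^j$. Then
$$
|E_{ij}|\le4H,\qquad|E_{jj}|\ge\gamma,\qquad|E_{ij}|\le2\alpha\quad(i<j).
$$
The last bound holds because $y^j$ survived the earlier rounds.

The matrix $E$ has rank at most $\mathsf d$. For $h=0$ its rows are equal. For $h\ge1$, the conditional mean of a residual given $(x_{h-1},a_{h-1})$ is a backup under $P_{h-1}$ minus a linear function of $\phi_{h-1}$. It is therefore linear in $(\phi_{h-1},\psi_{h-1})$.

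Every finite set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Applying this to the rows gives $E_{ij}=\langle X_i,W_j\rangle$ in $\mathbb R^{\mathsf d}$, with $\|X_i\|_\infty\le1$ and $\|W_j\|_\infty\le4H$.

Put $\lambda=\alpha^2/(4\mathsf dH^2)$ and $\Sigma_j=\lambda I+\sum_{i<j}X_iX_i^\top$. Then
$$
W_j^\top\Sigma_jW_j\le4J\alpha^2=\gamma^2.
$$
Since $|E_{jj}|\ge\gamma$, Cauchy–Schwarz gives $X_j^\top\Sigma_j^{-1}X_j\ge1$. So the determinant at least doubles with each update. Bounding it by the trace yields
$$
2^J\le(1+J/\lambda)^{\mathsf d}=(1+256\,\mathsf dH^4J^2/\varepsilon^2)^{\mathsf d},
$$
which contradicts (8).

The algorithm therefore stops within $HJ$ rounds. It uses at most $HJ(2K+1)n_0$ episodes, which is the stated bound. $\blacksquare$

## Appendix E. Representation learning proof (Section 6)

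Taking unions multiplies the growth function of each half-space family by at most $|\Upsilon|$. Lemma 5 therefore holds with $\mathsf d+\log|\Upsilon|$ in place of $\mathsf d$. The enlarged classes contain the true proxies and all tests built from the true features. Lemma 2 requires only that a candidate's residual be bounded, so the rest of Appendix B.3 is unchanged.

Online, for $h\ge1$, collect $2K^2n_0$ episodes that follow the selected policy up to $x_{h-1}$ and then take two uniform actions. Accept each for $\pi'$ with probability $\pi'_{h-1}(a_{h-1}\mid x_{h-1})\,\pi'_h(a_h\mid x_h)$. The step for $h=0$ is unchanged. True proxies still satisfy (2).

Define $E_{ij}$ by switching from $\pi^i$ to $\pi^j$ at level $h-1$. Each row is then a fixed linear image of $d_{h-1}^{\pi^i}$. These occupancies equal $d_0$ when $h=1$, and otherwise lie in the span of the coordinates of $(u_{h-2},\mu_{h-2})$. So $E$ still has rank at most $\mathsf d$, and the rest of Appendix D applies. $\blacksquare$
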